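# Derivatives of a regression function from biased data with a vanishing weight: adaptive rates, consistency and the normalizing constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the $m$th derivative of a regression function from biased data under the $\mathbb L^p$ risk. The response is bounded, the design density $h$ is bounded above and below, and the known weight may approach zero. The Hölder smoothness and the tail index of the inverse weights are both unknown. For a continuous weight that depends on the response only and has a zero (two zeros if $h$ is known), we determine all families of rate exponents that a single estimator can attain. We do so in the four cases where $h$ and the normalizing constant $\mu$ are known or unknown. These cases have the same minimax exponents but different adaptive ones. Without a tail condition, for $m\ge1$ and a continuous weight of the response, consistent estimation over all $\mathcal C^m$ regression functions is possible if and only if $\mu$ is known, or the weight has no zero, or $h$ is known and the weight has exactly one zero. In particular, it is impossible from length-biased data when $h$ and $\mu$ are unknown.

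**AMS subject classifications:** 62G08, 62G20, 62C20.

**Keywords and phrases:** Biased data, Derivative estimation, Adaptation, Universal consistency, Wavelets.

## 1. Problem statement

Let $(U,V)$ be an unobserved pair with density $g$ on $[0,1]^2$. Write $h$ for the density of $U$ and $\varphi(x)=\mathbb E(V\mid U=x)$. The data are independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with density

$$f(x,y)=\frac{w(x,y)g(x,y)}{\mu},\qquad \mu=\mathbb E(w(U,V)).$$

The weight $w:[0,1]^2\to[0,1]$ is known, measurable and positive almost everywhere. The target is $\varphi^{(m)}$, $m\ge0$, and the loss is measured in $\mathbb L^p([0,1])$, $1\le p<\infty$.

Kernel and local polynomial estimators of $\varphi$ go back to Ahmad (1995), Cristóbal and Alcalá (2000) and Wu (2000). Wavelet estimators are studied by Chesneau and Shirazi (2014). Our starting point is Chaubey, Chesneau and Navarro (2017), who bound the $\mathbb L^p$ risk of wavelet estimators of $\varphi^{(m)}$ for known and unknown $h$. Kou and Chesneau (2022) add thresholding and dependence.

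Chaubey *et al.* (2017) assume $\inf w>0$, and $\mu$ is then a harmless nuisance, estimated by a harmonic mean. This assumption excludes length bias, $w(x,y)=y$, as soon as the response can approach zero. When it fails, part of the population is almost never sampled. The difficulty of the problem is then governed by the lower tail of $w(U,V)$. Since this tail is a feature of the unsampled part, it cannot reasonably be assumed known.

We obtain three results.

1. For an arbitrary weight, a wavelet estimator attains, up to logarithms, any family of exponents that satisfies two explicit inequalities. It does so simultaneously over Hölder balls and polynomial tail conditions (Theorem 3.1).
2. These inequalities are necessary for continuous weights $w(y)$ with a zero, or with two zeros if $h$ is known (Theorem 3.2). For such weights and $m\ge1$, a fraction $m/(m+1)$ of every minimax exponent can be secured when $\mu$ is known. When $\mu$ is unknown, no positive fraction can be secured over all parameter sets (Corollary 3.1).
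3. For continuous weights $w(y)$ and no tail condition, we determine exactly when $\varphi^{(m)}$, $m\ge1$, can be estimated consistently (Theorem 3.3).

All three assume that $h$ is bounded above and below. To our knowledge, neither the two characterizations nor the role of $\mu$ in them has been described before.

Several ingredients have precedents. Trimmed inverse weights and their slow rates are studied by Khan and Tamer (2010) and Ma and Wang (2020); for means with infinite variance, see Devroye *et al.* (2016). Bottou *et al.* (2013) bound the bias of clipped importance weights by the deficit of their sum, and our use of $\mu$ rests on the same identity. The selection rule follows Lepski (1991). That adaptation is governed by pairs of classes appears in Cai and Low (2005) and Juditsky and Nemirovski (2021). Hiding mass from the sample goes back to Bahadur and Savage (1956); see also Dembo and Peres (1994). The negative half of Theorem 3.3 is akin to the theorem of Bakushinskii (1984) on regularization with an unknown noise level. Harrach *et al.* (2020) avoid that obstruction for repeated measurements of finite variance.

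Section 2 fixes the notation, Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

### 2.1. Wavelet basis

A *cell of level $j$* is a dyadic subinterval of $[0,1]$ of length $2^{-j}$, and $|A|$ is the Lebesgue measure of $A$. Fix an integer $N>m$. We use an orthonormal basis of Cohen *et al.* (1993) of sufficiently high order. We write it as $\{\psi_{j,k};\ j\ge j_0,\ k\in\Lambda_j\}$, counting the scaling functions in level $j_0$. It has the following standard properties.

- The function $\psi_{j,k}$ is of class $\mathcal C^m$, with $\|\psi_{j,k}\|_\infty\le C2^{j/2}$ and $\|\psi_{j,k}^{(m)}\|_\infty\le C2^{j(m+1/2)}$. It vanishes outside an interval $I_{j,k}$ made of at most $C$ cells of level $j$. For fixed $j$, each point lies in at most $C$ of these intervals.
- The orthogonal projection $P_j$ on the levels up to $j$ reproduces polynomials of degree at most $N$. Its kernel vanishes for $|x-x'|>C2^{-j}$, and the $m$th derivative of the kernel in $x$ is bounded by $C2^{j(m+1)}$.

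We normalize coefficients as $\beta_{j,k}(\zeta)=2^{j/2}\int\zeta\psi_{j,k}$. The first property gives

$$|\beta_{j,k}(\zeta)|\le C2^j\int_{I_{j,k}}|\zeta|\tag{2.1}$$

and, with the usual modification for $p=\infty$,

$$\Big\|\sum_k2^{-j/2}c_k\psi_{j,k}^{(m)}\Big\|_p\le C2^{jm}\Big(2^{-j}\sum_k|c_k|^p\Big)^{1/p}.\tag{2.2}$$

### 2.2. Hölder balls

For $0<\sigma<N$, we define the Hölder–Zygmund ball $B^\sigma_{\infty,\infty}(M)$ by local approximation. It consists of the continuous $\zeta:[0,1]\to[0,1]$ such that, on each interval $I$, some polynomial $Q_I$ of degree at most $N$ satisfies $\sup_I|\zeta-Q_I|\le M|I|^\sigma$. By (2.1) and the vanishing moments,

$$|\beta_{j,k}(\zeta)|\le C2^{-j\sigma}.\tag{2.3}$$

If $\sigma=s+m$ with $s>0$, the wavelet series of $\zeta$ can therefore be differentiated $m$ times term by term, and $s$ is the smoothness of $\zeta^{(m)}$.

### 2.3. Truncated inverse weights

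For $A\subset[0,1]$ and $t>0$, put $H(A)=\int_Ah$, $\omega_t=w^{-1}\mathbf 1_{\{w>t\}}$ and

$$G(A,t)=\mathbb P(U\in A,\ w(U,V)\le t),\qquad F(A,t)=\mathbb P(X_1\in A,\ w(X_1,Y_1)\le t).$$

Thus $G(A,t)$ is the population mass above $A$ that is lost by truncating at $t$. The definition of $f$ gives

$$\mu\,\mathbb E\big(\mathbf 1_A(X_1)\omega_t(X_1,Y_1)\big)=H(A)-G(A,t).\tag{2.4}$$

## 3. Results

We consider four situations, according to whether $\mu$ and $h$ are known. An estimator may depend on the data and on whichever of the two is known.

### 3.1. Assumptions

Let $\theta=(s,\gamma)$ with $s>0$ and $0<\gamma\le1/2$, and put $\kappa=\gamma/(1-\gamma)\in(0,1]$. For $M\ge1$, the class $\mathcal G_\theta(M)$ consists of the densities $g$ such that

$$1/M\le h\le M,\tag{3.1}$$

$$\varphi\in B^{s+m}_{\infty,\infty}(M),\tag{3.2}$$

$$\mathbb P(w(U,V)\le t\mid U=x)\le Mt^\kappa,\qquad x\in[0,1],\ 0<t\le1.\tag{3.3}$$

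Condition (3.3) holds with $\gamma=1/2$ and some $M$ if $\inf w>0$. Under length bias, it allows the conditional density of $V$ to behave like $y^{\kappa-1}$ at zero. No smoothness of $h$ and no boundary condition on $\varphi$ is required.

The unknown $\theta$ ranges over an arbitrary subset $\Theta$ of a rectangle $[s_-,s_+]\times[\gamma_-,1/2]$ with $s_-,\gamma_->0$. We take $N>s_++m$. The maximal risk of an estimator $T_n$ is

$$\mathcal R(T_n,\theta,M)=\sup_{g\in\mathcal G_\theta(M)}\mathbb E\big(\|T_n-\varphi^{(m)}\|_p^p\big).$$

A function $e:\Theta\to[0,\infty)$ is *attainable* if one sequence $T_n$ satisfies $\mathcal R(T_n,\theta,M)=O(n^{-pe(\theta)+\varepsilon})$ for all $\theta\in\Theta$, $M\ge1$ and $\varepsilon>0$.

The lower bounds use the following condition.

**(W)** The weight $w=w(y)$ is continuous on $[0,1]$. It has at least one zero if $h$ is unknown, and at least two if $h$ is known.

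Examples are $y^\beta$, $\beta>0$, when $h$ is unknown, and $y(1-y)$ in all four situations.

### 3.2. Admissible exponents

Set

$$e^*(\theta)=\frac{\gamma s}{s+m+\gamma}.$$

Let $\theta=(s,\gamma)$ and $\theta'=(s',\gamma')$ satisfy $s'\le s$ and $\gamma<\gamma'$, so that $\theta$ is the smoother class and has the heavier tail. For $z\in[0,1]$, define $b(z)$ as follows.

| $b(z)$ | $\mu$ unknown | $\mu$ known |
|---|---|---|
| $h$ unknown | $\gamma(1-z)$ | $\max\{\gamma(1-z),\ \gamma'-z\}$ |
| $h$ known | $\gamma$ | $\gamma'$ |

Roughly, unsampled mass can shift the regression function by $n^{-b(z)}$ on a set of measure $n^{-z}$ without revealing the heavier tail. Put

$$d(\theta,\theta')=\min_{0\le z\le1}\Big\{s'\max\Big(z,\frac{b(z)}{s'+m}\Big)+\frac zp\Big\}.\tag{3.4}$$

For example, when neither $h$ nor $\mu$ is known,

$$d(\theta,\theta')=\gamma\min\Big\{\frac{s'}{s'+m},\ \frac{s'+1/p}{s'+m+\gamma}\Big\}.$$

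We call $e:\Theta\to[0,\infty)$ *admissible* if $e\le e^*$ on $\Theta$ and

$$\min\{e(\theta),e(\theta')\}\le d(\theta,\theta')\quad\text{for all }\theta,\theta'\in\Theta\text{ with }s'<s,\ \gamma<\gamma'.\tag{3.5}$$

### 3.3. An estimator for each admissible family

Fix an admissible $e$ and put $\ell=\ln n$. We suppose that two independent samples of size $n$ are available, with empirical means $\mathbb P_n$ and $\mathbb P_n'$. Splitting the data in halves changes only the constants.

Let $\Theta_n$ be obtained by rounding the points of $\Theta$ down to the grid $(s_-,\gamma_-)+\ell^{-1}\mathbb Z^2$. For $\theta\in\Theta_n$, let $e_n(\theta)$ be the supremum of $e$ over the points rounded to $\theta$. Define an integer $J_\theta$ and numbers $\tau_\theta,a_\theta$ by

$$2^{J_\theta}\le n^{\gamma/(s+m+\gamma)}<2^{J_\theta+1},\qquad \tau_\theta=(2^{J_\theta}/n)^{1-\gamma},\qquad a_\theta=(2^{J_\theta}/n)^{\gamma}.$$

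*Pilot estimators.* On each cell $I$ of level $J_\theta$, let $\tilde\varphi_\theta$ be the polynomial $Q$ of degree at most $N$ that minimizes $\mathbb P_n[\mathbf 1_I(x)\,\omega_{\tau_\theta}\,(y-Q(x))^2]$, of least $\mathbb L^2$ norm in case of ties. For $j\le J_\theta$, let $\hat\beta^\theta_{j,k}$ be $\beta_{j,k}(\tilde\varphi_\theta)$ clipped at $\pm\ell2^{-j(s+m)}$. For $j>J_\theta$, let $\hat\beta^\theta_{j,k}=0$. Set

$$\hat\varphi_\theta=\sum_{j,k}2^{-j/2}\hat\beta^\theta_{j,k}\psi_{j,k}.$$

*Tail checks.* Let $\mathcal A$ consist of the cells of length at least $1/n$, including $[0,1]$, and of the sets

$$\bigcup\big\{I_{j,k}:\ k\in\Lambda_j,\ |\hat\beta^\theta_{j,k}-\hat\beta^{\theta'}_{j,k}|>\delta\big\},\qquad \theta,\theta'\in\Theta_n,\quad 2^j\le n,\quad\delta>0.$$

These sets locate the disagreements between pilots. The family $\mathcal A$ depends on the first sample only and has at most $C\ell^4n$ members.

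From the second sample, compute $\hat F(A,t)=\mathbb P_n'[\mathbf 1_A\mathbf 1_{\{w\le t\}}]$ and $\hat R(A,t)=\mathbb P_n'[\mathbf 1_A\omega_t]$. Call $\theta\in\Theta_n$ *plausible* if it passes the checks that apply:

- **(T1)** $\hat F(A,t)\le\ell^2(|A|t^{1+\kappa}+1/n)$ for all $A\in\mathcal A$ and all $t=2^{-i}\in[1/n,1]$ with $i$ an integer.
- **(T2)** If $\mu$ is known, $1-\mu\hat R([0,1],n^{\gamma-1})\le\ell^3n^{-\gamma}$.
- **(T3)** If $h$ is known, $H(I)\hat R([0,1],\tau_\theta)-\hat R(I,\tau_\theta)\le\ell^3|I|a_\theta$ for all cells $I$ of level $J_\theta$.

*Selection.* A plausible $\theta$ is *accepted* if, for every plausible $\theta'$ with $s'\le s$,

$$\|\hat\varphi_\theta^{(m)}-\hat\varphi_{\theta'}^{(m)}\|_p\le\ell^6\big(n^{-e_n(\theta)}+n^{-e_n(\theta')}\big).\tag{3.6}$$

Let $\hat\theta$ maximize $e_n$ among the accepted points, with ties broken in a fixed order. Put $\hat T_n=\hat\varphi^{(m)}_{\hat\theta}$, or $\hat T_n=0$ if no point is accepted.

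**Theorem 3.1.** *Let $w$ be any weight as in Section 1, and let $e$ be admissible. For every $M\ge1$ there is a constant $C$ such that, for all large $n$ and all $\theta\in\Theta$,*

$$\mathcal R(\hat T_n,\theta,M)\le C(\ln n)^{6p}\,n^{-pe(\theta)}.$$

If $\gamma=1/2$ throughout $\Theta$, condition (3.5) is void. We then recover the exponent $s/(2s+2m+1)$ of Stone (1982). As is usual with local polynomials, it is free of the dependence on the smoothness of $h$ found in Chaubey *et al.* (2017, Theorem 3.3).

**Remark 3.1.** Suppose that $w$ is a retention probability and that the number $n^*$ of screened units is recorded. Then $n^*$ is a sum of $n$ geometric variables. Hence $|n/n^*-\mu|\le\ell n^{-1/2}$ outside an event whose probability decays faster than any power of $n$. The estimator uses $\mu$ only in (T2), where this error is absorbed by the bound (4.6) below. Counting the discarded units is therefore as good as knowing $\mu$ in Theorem 3.1.

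### 3.4. The attainable exponents

**Theorem 3.2.** *Assume (W). There are constants $M_0$ and $c>0$ such that, for $M\ge M_0$, all large $n$ and every estimator $T_n$,*

$$\mathcal R(T_n,\theta,M)\ge cn^{-pe^*(\theta)},\qquad\theta\in\Theta,\tag{3.7}$$

*and, for $\theta,\theta'\in\Theta$ with $s'<s$ and $\gamma<\gamma'$,*

$$\mathcal R(T_n,\theta,M)+\mathcal R(T_n,\theta',M)\ge cn^{-pd(\theta,\theta')}.\tag{3.8}$$

*Consequently, in each of the four situations, $e$ is attainable if and only if it is admissible.*

Taking for $\Theta$ a single point shows that, under (W), $e^*(\theta)$ is the minimax exponent in every situation. The side information matters only for adaptation.

**Corollary 3.1.** *Assume (W).*

*(a) The minimax exponent $e^*$ is attainable on every $\Theta$ exactly in the following cases.*

| | $\mu$ unknown | $\mu$ known |
|---|---|---|
| $h$ unknown | $m=0$ and $p\le2$ | $p=1$, or $m=0$ and $p\le2$ |
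| $h$ known | $m=0$ | always |

*(b) Let $m\ge1$. If $\mu$ is known, the exponent $\gamma s/(s+m+1)$, which is at least $\frac m{m+1}e^*(\theta)$, is attainable on every $\Theta$. If $\mu$ is unknown, then for each $c>0$ there is a two-point set $\Theta$ on which $ce^*$ is not attainable.*

As an illustration, take length bias with $h$ unknown, $m=1$ and $p=2$. The classes $\theta=(4,1/3)$ and $\theta'=(1,1/2)$ have minimax exponents $1/4$ and $1/5$. If $\mu$ is unknown, then $d=1/6$, so no estimator exceeds the exponent $1/6$ on both. If $\mu$ is known, then $d=1/4$, and one estimator attains both minimax exponents.

**Remark 3.2.** When $\mu$ is known, the populations compared in the proof of Theorem 3.2 share the law of $V$. Knowing this entire law thus gives no better exponents than knowing $\mu$. We do not claim that the logarithmic factor in Theorem 3.1 is sharp, nor that admissibility is necessary when $h$ is known and $w$ has a single zero.

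### 3.5. Consistency without a tail condition

Let $\mathcal G$ be the set of densities $g$ for which $\varphi\in\mathcal C^m([0,1])$ and (3.1) holds for some $M$.

**Theorem 3.3.** *Let $m\ge1$, and let $w=w(y)$ be continuous on $[0,1]$ and positive almost everywhere. The following are equivalent.*

*(a) Some estimator satisfies $\|T_n-\varphi^{(m)}\|_\infty\to0$ almost surely for every $g\in\mathcal G$.*

*(b) Some estimator satisfies $\|T_n-\varphi^{(m)}\|_1\to0$ in probability for every $g\in\mathcal G$ with $h$ and $\varphi$ infinitely differentiable.*

*(c) The constant $\mu$ is known, or $w$ has no zero, or $h$ is known and $w$ has exactly one zero.*

*If $\mu$ is known, (a) holds for every weight $w(x,y)$ as in Section 1.*

When (c) fails, the inconsistency is exhibited at a population with uniform design and constant regression function. Yet $\mu$ is always estimated consistently by the harmonic mean of the observed weights. What differentiation needs, and what the exact value of $\mu$ supplies, is an observable bound on the lost mass.

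## 4. Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. In the proofs of Theorems 3.1 and 3.2 they do not depend on $n$, $g$, $\theta$ or $\theta'$, and $n$ is large enough.

### Proof of Theorem 3.1

*Reduction to the grid.* The classes grow when $s$ or $\gamma$ decreases. It therefore suffices to take $\theta\in\Theta_n$ and $g\in\mathcal G_\theta(M)$, and to prove the bound with $e_n(\theta)$. Write $J,\tau,a$ for the quantities attached to $\theta$, and $r=n^{-e^*(\theta)}$. Primes refer to another point $\theta'\in\Theta_n$. When $\gamma\ge\gamma'$, put $b=d=+\infty$.

For $s'\le s$ we have

$$D:=r+r'+n^{-d(\theta,\theta')}\le C\big(n^{-e_n(\theta)}+n^{-e_n(\theta')}\big).\tag{4.1}$$

Indeed, the formulas for $e^*$ and $d$ are Lipschitz on the rectangle, so rounding changes them by $O(1/\ell)$. This settles the terms $r$ and $r'$, and also the last term when $s'<s$, by (3.5). When $s'=s$, the inequality $b(z)\ge\gamma(1-z)$ gives $d\ge e^*(\theta)$.

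By (3.3), $c\le\mu\le1$. Together with (3.1), this yields

$$G(A,t)\le C|A|t^\kappa,\qquad F(A,t)\le tG(A,t)/\mu\le C|A|t^{1+\kappa}.\tag{4.2}$$

We shall also use

$$a'=(\tau')^{\kappa'}\asymp2^{-J'(s'+m)},\qquad 2^{J'm}a'\asymp r',\qquad 1/n\le\tau'\le a'\le n^{-c}.\tag{4.3}$$

*A good event.* Bernstein's inequality states that, for bounded $\zeta$, with probability at least $1-2e^{-\lambda}$,

$$|\mathbb P_n\zeta-\mathbb E\zeta|\le\sqrt{2\lambda\,\mathbb E(\zeta^2)/n}+\lambda\|\zeta\|_\infty/n.$$

We apply it with $\lambda=(p+3)\ell$ to two families of functions.

The first family consists of the indicators in (T1), and we condition on the first sample. This gives

$$|\hat F(A,t)-F(A,t)|\le F(A,t)/2+C\ell/n.\tag{4.4}$$

For the second family, let $\theta'\in\Theta_n$, let $I$ be a cell of level $J'$ or the interval $[0,1]$, and put $t=(n|I|)^{\gamma'-1}$. Thus $t=\tau'$ for a cell of level $J'$. Let $\Phi_I(x)$ be the vector of the powers $0,\dots,N$ of $(x-\inf I)/|I|$, and let $Q_I$ be the polynomial given by (3.2). We apply the inequality, in both samples, to $\xi\mathbf 1_I\omega_t$, where $\xi$ is any entry of $\Phi_I\Phi_I^\top$ or of $(y-Q_I(x))\Phi_I$. These entries are bounded on $I\times[0,1]$ and include $\xi=1$.

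There are at most $Cn^2$ inequalities. They all hold on an event $\Omega$ with $\mathbb P(\Omega^c)\le Cn^{-p}$. Until the last step we work on $\Omega$.

*Consequences of (T1).* Suppose that $\theta'$ passes (T1). By (4.4) and monotonicity in $t$,

$$F(A,t)\le C\ell^2\big(|A|t^{1+\kappa'}+1/n\big),\qquad A\in\mathcal A,\ t>0.\tag{4.5}$$

For $(I,t)$ as in the second family, $|I|t^{1+\kappa'}=1/n$. Since $\kappa'\le1$ and $t\ge1/n$,

$$\mathbb E(\mathbf 1_I\omega_t^2)\le\sum_{i\ge0:\,2^it<1}\frac{F(I,2^{i+1}t)}{(2^it)^2}\le C\ell^2\Big(\ell|I|t^{\kappa'-1}+\frac1{nt^2}\Big)\le\frac{C\ell^3}{nt^2}.$$

Hence, in both samples,

$$|\mathbb P_n(\xi\mathbf 1_I\omega_t)-\mathbb E(\xi\mathbf 1_I\omega_t)|\le\frac{C\ell^2}{nt}=C\ell^2|I|\,(n|I|)^{-\gamma'}.\tag{4.6}$$

The right side is $C\ell^2|I|a'$ for a cell of level $J'$, and $C\ell^2n^{-\gamma'}$ for $[0,1]$. This bound does not require $g$ to have the tail index of $\theta'$.

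By (2.4) and (4.6), the statistic in (T2) for $\theta'$ is within $C\ell^2n^{-\gamma'}$ of $G([0,1],n^{\gamma'-1})$. Summing (4.6) over the cells controls $\hat R([0,1],\tau')$. The statistic in (T3) is therefore within $C\ell^2|I|a'$ of

$$\big(G(I,\tau')-H(I)G([0,1],\tau')\big)/\mu.$$

The true $\theta$ passes (T1) by (4.2) and (4.4). By these two approximations and (4.2), it also passes (T2) and (T3). Thus $\theta$ is plausible.

*Upper bound for the lost mass.* Let $\theta'$ be plausible with $s'\le s$. Let $A\in\mathcal A$ be a nonempty union of cells of level $J'$, and write $|A|=n^{-z}$ with $z\in[0,1]$. We claim that

$$G(A,\tau')\le C\ell^3|A|\big(a'+n^{-b(z)}\big).\tag{4.7}$$

For $\gamma\ge\gamma'$ this follows from (4.2), so let $\gamma<\gamma'$. We have $G(A,2t)-G(A,t)\le F(A,2t)/t$. Summing over the thresholds $2^it<\tau'$ and using (4.5), we get, for every $t>0$,

$$G(A,\tau')\le G(A,t)+C\ell^2\Big(|A|a'+\frac1{nt}\Big).\tag{4.8}$$

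- Take $t=(n|A|)^{\gamma-1}$. By (4.2), both $G(A,t)$ and $1/(nt)$ are at most $C|A|n^{-\gamma(1-z)}$. So (4.7) always holds with $\gamma(1-z)$ in place of $b(z)$.
- If $\mu$ is known, take $t=n^{\gamma'-1}$. By (T2), $G(A,t)\le G([0,1],t)\le C\ell^3n^{-\gamma'}$. Since $1/(nt)=n^{-\gamma'}=|A|n^{-(\gamma'-z)}$, (4.7) also holds with $\gamma'-z$.
- If $h$ is known, (T3) gives $G(I,\tau')\le C|I|\big(\ell^3a'+G([0,1],\tau')\big)$ for each cell $I$ of level $J'$. Sum over the cells of $A$, and bound $G([0,1],\tau')$ by the preceding cases with $z=0$. This gives (4.7) with $\gamma$, and with $\gamma'$ if $\mu$ is known too.

The claim follows in all four situations.

*Upper bound for the pilots.* Let $\theta'$ be plausible with $s'\le s$, and let $I$ be a cell of level $J'$. The coordinate vector $\mathbf c$ of $\tilde\varphi_{\theta'}-Q_I$ in the basis $\Phi_I$ solves $\hat\Gamma\mathbf c=\hat Z$, where

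$$\hat\Gamma=|I|^{-1}\mathbb P_n[\mathbf 1_I\omega_{\tau'}\Phi_I\Phi_I^\top],\qquad \hat Z=|I|^{-1}\mathbb P_n[\mathbf 1_I\omega_{\tau'}(y-Q_I)\Phi_I].$$

We have

$$\mathbb E\hat\Gamma=\frac1{\mu|I|}\int_I\Phi_I\Phi_I^\top\,h(x)\,\mathbb P(w>\tau'\mid U=x)\,dx.$$

The conditional probability is at least $1/2$ by (3.3) and (4.3). So the least eigenvalue of $\mathbb E\hat\Gamma$ is at least $c$. Next,

$$\mu|I|\,\mathbb E\hat Z=\int_I(\varphi-Q_I)\Phi_Ih-\mathbb E\big((V-Q_I(U))\Phi_I(U)\mathbf 1_{\{U\in I,\,w\le\tau'\}}\big).$$

As $\sup_I|\varphi-Q_I|\le Ca'$, we obtain $|\mathbb E\hat Z|\le C(a'+G(I,\tau')/|I|)$. By (4.6), $\hat\Gamma$ and $\hat Z$ are within $C\ell^2a'=o(1)$ of their means. Therefore

$$\sup_I|\tilde\varphi_{\theta'}-\varphi|\le C\big(\ell^2a'+G(I,\tau')/|I|\big).$$

By (2.3), $\beta_{j,k}(\varphi)$ lies in the clipping interval, so clipping does not increase the error. Using (2.1) for $j\le J'$ and (2.3) for $j>J'$, we get

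$$2^{jm}|\hat\beta^{\theta'}_{j,k}-\beta_{j,k}(\varphi)|\le C\ell^2r'+C2^{j(m+1)}G(I_{j,k},\tau')\mathbf 1_{\{j\le J'\}}.\tag{4.9}$$

For $\theta'=\theta$, the right side is at most $C\ell^2r$ by (4.2). Summing over $j\le J$ with (2.2), and using (2.3) for $j>J$, gives

$$\|\hat\varphi_\theta^{(m)}-\varphi^{(m)}\|_p\le C\ell^3r.\tag{4.10}$$

*The true parameter is accepted.* Keep $\theta'$ plausible with $s'\le s$, and put $\delta_{j,k}=|\hat\beta^\theta_{j,k}-\hat\beta^{\theta'}_{j,k}|$. Fix $j$ and $\delta>0$ such that $K=\{k:\delta_{j,k}>\delta\}$ is nonempty. This forces $2^j\le n$. We show that

$$2^{jm}\delta\,\big(2^{-j}\operatorname{Card}K\big)^{1/p}\le C\ell^3D.\tag{4.11}$$

For $j>J'$ this is immediate from (4.9), applied to $\theta$ and $\theta'$.

Let $j\le J'$. The set $A=\bigcup_{k\in K}I_{j,k}$ belongs to $\mathcal A$ and is a union of cells of level $J'$. It satisfies $|A|\asymp2^{-j}\operatorname{Card}K$ and $|A|=n^{-z}\ge2^{-j}$. Average (4.9) over $k\in K$, use the bounded overlap of the $I_{j,k}$, and apply (4.7):

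$$2^{jm}\delta\le C\ell^2(r+r')+C2^{jm}\frac{G(A,\tau')}{|A|}\le C\ell^3\big(r+r'+2^{jm}n^{-b(z)}\big).$$

Clipping also gives $2^{jm}\delta\le2\ell2^{-js'}$. Hence

$$2^{jm}\delta\le C\ell^3\Big(r+r'+\min\{2^{-js'},\ 2^{jm}n^{-b(z)}\}\Big).$$

The minimum is at most $n^{-s'z}$. It is also at most $n^{-s'b(z)/(s'+m)}$, the geometric mean of its two terms with weights $m/(s'+m)$ and $s'/(s'+m)$. Multiplying by $|A|^{1/p}=n^{-z/p}$ and using (3.4) proves (4.11).

By (4.11), the $i$th largest of the numbers $2^{jm}\delta_{j,k}$, $k\in\Lambda_j$, is at most $C\ell^3D(2^j/i)^{1/p}$. Thus

$$2^{jm}\Big(2^{-j}\sum_k\delta_{j,k}^p\Big)^{1/p}\le C\ell^4D.$$

At most $C\ell$ levels contribute, so (2.2) yields $\|\hat\varphi_\theta^{(m)}-\hat\varphi_{\theta'}^{(m)}\|_p\le C\ell^5D$. By (4.1), $\theta$ is accepted.

*Conclusion.* Both $\theta$ and $\hat\theta$ are accepted, and the one with the larger smoothness has been compared with the other in (3.6). Moreover $e_n(\hat\theta)\ge e_n(\theta)$. With (4.10), this gives $\|\hat T_n-\varphi^{(m)}\|_p\le C\ell^6n^{-e_n(\theta)}$ on $\Omega$.

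On $\Omega^c$, clipping bounds this norm by $C\ell$. Since $\mathbb P(\Omega^c)\le Cn^{-p}$ and $e_n\le1/2$, the theorem follows. □

### Proof of Theorem 3.2

We identify a nonnegative integrable function $\mathsf g$ on $[0,1]^2$ with the density proportional to it. If $\int w\mathsf g\ge w_0>0$, the laws of the biased samples of size $n$ from $\mathsf g$ and $\mathsf g'$ satisfy

$$\mathrm{TV}\le n\,\|w(\mathsf g-\mathsf g')\|_1/w_0.\tag{4.12}$$

Suppose that $\mathrm{TV}\le1/2$ and that the two populations agree on whichever of $\mu$ and $h$ is known. Then, for any estimator and any Borel set $B$,

$$\mathbb E_{\mathsf g}\int_B|T_n-\varphi_{\mathsf g}^{(m)}|^p+\mathbb E_{\mathsf g'}\int_B|T_n-\varphi_{\mathsf g'}^{(m)}|^p\ge2^{-p}\int_B|\varphi_{\mathsf g}^{(m)}-\varphi_{\mathsf g'}^{(m)}|^p.\tag{4.13}$$

This follows by integrating the triangle inequality against the minimum of the two sample densities.

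*A family of populations.* Let $y_0$ be a zero of $w$. If $h$ is known, take two zeros $y_0<y_1$. Replacing $V$ by $1-V$ if necessary, we can choose $v\in(y_0,1)$ with $w(v)>0$, and with $v<y_1$ if $h$ is known. Choose $\eta,w_0>0$ such that $w\ge w_0$ on $[v-2\eta,v+2\eta]\subset(0,1)$. For $0\le u\le\eta$, let $\nu_u$ be the uniform density on $[v+u-\eta,v+u+\eta]$.

Given $a,\rho\in(0,1]$, put

$$t=w_0\min\{1,\ 1/(4na\rho)\}.$$

The set $\{y\in(y_0,v-2\eta):t/2<w(y)<t\}$ is open, and it is nonempty by continuity. Let $q_0$ be the uniform density on it, with mean $v-\lambda_0$. If $h$ is known, define $q_1$ in the same way inside $(v+2\eta,y_1)$, with mean $v+\lambda_1$. Then $\lambda_0,\lambda_1\in[2\eta,1]$.

Consider

$$\mathsf g(x,y)=\nu_{u(x)}(y)+\pi_0(x)q_0(y)+\pi_1(x)q_1(y),$$

where $\pi_0,\pi_1\ge0$ and $\pi_0+\pi_1\le a$. The last term is omitted if $h$ is unknown. These populations have three properties.

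(i) The design density is proportional to $1+\pi_0+\pi_1$, so it lies in $[1/2,2]$. The regression function is

$$\varphi=v+\frac{u-\lambda_0\pi_0+\lambda_1\pi_1}{1+\pi_0+\pi_1}.$$

(ii) Condition (3.3) holds with the constant $\max\{1/w_0,\ 2t^{-\kappa}\sup(\pi_0+\pi_1)\}$. Since $a(na\rho)^\kappa=(a(n\rho)^\gamma)^{1+\kappa}$, this constant is bounded when $a\le C(n\rho)^{-\gamma}$.

(iii) Two members with the same $u$ and with $\|\pi_0-\pi_0'\|_1+\|\pi_1-\pi_1'\|_1\le2a\rho$ have $\mathrm{TV}\le1/2$, by (4.12).

Fix a nonzero infinitely differentiable $\chi$ with compact support in $(0,1)$ and $0\le\chi\le1$. For $K\subset\{0,\dots,2^j-1\}$, put

$$u_K(x)=\eta a\sum_{k\in K}\chi(2^jx-k).$$

If $a=2^{-j\sigma}$, then $u_K\in B^\sigma_{\infty,\infty}(C)$. To see this, take $Q_I=0$ when $|I|\ge2^{-j}$ and a Taylor polynomial otherwise.

*Proof of (3.7).* Take $j=J_\theta$, $a=2^{-j(s+m)}$, $\rho=2^{1-j}$ and $u=0$. Then $a\le C(n\rho)^{-\gamma}$. Group the cells of level $j$ into consecutive pairs, and let $K$ contain exactly one cell of each pair.

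- If $h$ is unknown, take $\pi_0=u_K/(\lambda_0-u_K)$. Then $\varphi=v-u_K$.
- If $h$ is known, take $\pi_0=u_K$ and $\pi_1=a-u_K$. Then $h\equiv1$, and $\varphi$ is a constant independent of $K$, minus $(\lambda_0+\lambda_1)u_K/(1+a)$.

All these populations belong to $\mathcal G_\theta(M_0)$ for a suitable $M_0$. The integrals of $\pi_0$ and $\pi_1$ do not depend on $K$, so neither do the law of $V$ and $\mu$.

Switch the choice in one pair of cells, with union $B$. Property (iii) applies, and the right side of (4.13) is at least $c2^{-j}2^{-jsp}$. Averaging over $K$ and summing over the $2^{j-1}$ pairs, as in Assouad's method, bounds the average risk below by $c2^{-jsp}\ge cn^{-pe^*(\theta)}$.

*Proof of (3.8).* If both $h$ and $\mu$ are known, then $d=\gamma's'/(s'+m)\ge e^*(\theta')$, and (3.7) suffices.

Otherwise, let $z$ attain the minimum in (3.4); when $h$ is known, $z=0$. Put $\alpha=\max\{z,\ b(z)/(s'+m)\}$, and let $j$ be the least integer with $2^j\ge n^\alpha$. Take $\rho=n^{-z}$, $a=2^{-j(s'+m)}$ and a set $K$ of $\lfloor2^j\rho\rfloor\ge1$ cells. Then

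$$a\le n^{-b(z)}\le(n\rho)^{-\gamma}.$$

We define $\mathsf g$ and $\mathsf g'$, both with $u=u_K$.

- If neither $h$ nor $\mu$ is known, take $\pi_0=u_K/\lambda_0$ and $\pi_0'=0$.
- If only $\mu$ is known, take the same $\pi_0$, and let $\pi_0'$ be the constant $\int\pi_0\le a\rho$. The two populations share the law of $V$, hence $\mu$. Here $a\rho\le n^{-\gamma'}$, so $\pi_0't^{-\kappa'}\le C\big(1+a\rho(na\rho)^{\kappa'}\big)\le C$.
- If only $h$ is known, take $\pi_0'=\pi_1'=0$ and
$$\pi_0=\frac{\lambda_1a+u_K}{\lambda_0+\lambda_1},\qquad\pi_1=\frac{\lambda_0a-u_K}{\lambda_0+\lambda_1}.$$
Both design densities equal $1$.

In each case $\varphi_{\mathsf g}\equiv v$, while $\varphi_{\mathsf g'}=c_1u_K+c_2$ for constants $c_1\in[1/2,1]$ and $c_2$. By (i) and (ii), $\mathsf g\in\mathcal G_\theta(M_0)$ and $\mathsf g'\in\mathcal G_{\theta'}(M_0)$. Property (iii) applies as well.

Since $\chi$ is not constant and $\chi^{(m)}\not\equiv0$,

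$$\|\varphi_{\mathsf g}^{(m)}-\varphi_{\mathsf g'}^{(m)}\|_p^p\ge c\,2^{-j}\operatorname{Card}(K)\,(a2^{jm})^p\ge cn^{-z-ps'\alpha}=cn^{-pd(\theta,\theta')}.$$

Now (4.13) with $B=[0,1]$ gives (3.8).

By (3.7) and (3.8), an attainable $e$ is admissible. The converse is Theorem 3.1. □

### Proof of Corollary 3.1

Put $\sigma=s'/(s'+m)$, so that $e^*(\theta')\le\sigma\gamma'$. The quantity $d$ does not depend on $s$, and $e^*(s,\gamma)$ increases to $\gamma$ as $s\to\infty$. Hence $e^*$ is attainable on every $\Theta$ if and only if

$$d\ge\min\{\gamma,\ e^*(\theta')\}\qquad\text{for all }s'>0,\ 0<\gamma<\gamma'\le1/2.\tag{4.14}$$

*Cases where (4.14) holds.*

- If both $h$ and $\mu$ are known, $d=\sigma\gamma'$.
- If only $h$ is known and $m=0$, $d=\gamma$.
- If $m=0$ and $p\le2$, then $d\ge\min_z\{\gamma(1-z)+z/p\}=\gamma$.
- If $\mu$ is known and $p=1$, then $d\ge\min_z\{\sigma(\gamma'-z)+z\}=\sigma\gamma'$.

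*Cases where (4.14) fails.* If $\mu$ is unknown and $m\ge1$, then $d\le\sigma\gamma<\gamma$. So (4.14) fails for fixed $\theta'$ and small $\gamma$.

Now let $h$ be unknown, with $\mu$ known or not. Choose $0<z\le\gamma(1-z)/(s'+m)$ and $\gamma'=\gamma+z(1-\gamma)$. Then $b(z)=\gamma(1-z)$, and so $d\le\sigma\gamma(1-z)+z/p$.

- Let $m=0$ and $p>2$. Fix $\gamma\in(1/p,1/2)$, take $z=\gamma/(s'+\gamma)$ and let $s'\to\infty$. Then $d<\gamma$, while $\gamma'<1/2$ and $e^*(\theta')=\gamma+z(1-2\gamma+o(1))>\gamma$ for large $s'$.
- Let $m\ge1$ and $p>1$. Fix $s'$ with $\sigma>1/p$, take $z=\gamma^{3/2}$ and let $\gamma\to0$. For small $\gamma$ we have $d\le\sigma\gamma+z/p<\gamma$, while $e^*(\theta')=\sigma\gamma+\sigma z+O(\gamma^2)>d$.

This proves (a).

For (b), suppose first that $\mu$ is known. Then $b(z)\ge\gamma'-z$, so $d\ge\gamma's'/(s'+m+1)$, and $\gamma s/(s+m+1)$ is admissible. If $\mu$ is unknown, take $\theta=(1,\varepsilon)$ and $\theta'=(\varepsilon,1/2)$. Both minimax exponents are of order $\varepsilon$ as $\varepsilon\to0$, whereas $d\le\varepsilon^2/m$. □

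### Proof of Theorem 3.3

Clearly (a) implies (b).

*Proof that (c) implies (a).* Here $C$ may depend on $g$. Put $t_n=n^{-1/8}$, and partition $[0,1]$ into cells $I$ of equal length in $(t_n/2,t_n]$. Let

$$\hat R_I=\mathbb P_n[\mathbf 1_I\omega_{t_n}],\qquad\hat S_I=\mathbb P_n[y\mathbf 1_I\omega_{t_n}],\qquad\hat R=\sum_I\hat R_I.$$

The summands lie in $[0,n^{1/8}]$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for large $n$, all the $\hat R_I$ and $\hat S_I$ are within $n^{-1/4}\le2t_n|I|$ of their means. We work on this event.

Put $G_n=G([0,1],t_n)$. It tends to zero because $w>0$ almost everywhere. By (2.4),

$$|1-\mu\hat R-G_n|\le2t_n.\tag{4.15}$$

Let $\bar\varphi=\hat S_I/\hat R_I\in[0,1]$ on $I$, with $0/0=0$. Since $\varphi$ is Lipschitz, for $x\in I$,

$$\frac{H(I)}\mu|\bar\varphi(x)-\varphi(x)|\le|\hat S_I-\varphi(x)\hat R_I|+\Big|\hat R_I-\frac{H(I)}\mu\Big|\le C\big(t_n|I|+G(I,t_n)\big).$$

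Hence $\|\bar\varphi-\varphi\|_1\le C(t_n+G_n)$.

If $\mu$ is known, put $\delta_n=t_n+|1-\mu\hat R|$. If $w$ has no zero, then $G_n=0$ for large $n$, and we put $\delta_n=t_n$. In both cases $\delta_n$ is observable, tends to zero and satisfies $\|\bar\varphi-\varphi\|_1\le C\delta_n$.

Let $j$ be the largest integer with $2^{j(m+2)}\delta_n\le1$, or $j_0$ if that is larger. Then $j\to\infty$. Set $T_n=(P_j\bar\varphi)^{(m)}$. The kernel bound of Section 2.1 gives

$$\|T_n-\varphi^{(m)}\|_\infty\le C2^{j(m+1)}\delta_n+\|(P_j\varphi)^{(m)}-\varphi^{(m)}\|_\infty.$$

The first term is at most $C2^{-j}$. For the second, subtract from $\varphi$ its Taylor polynomial of degree $m$ at the point considered. This bounds the term by $C$ times the modulus of continuity of $\varphi^{(m)}$ at $C2^{-j}$. Both terms tend to zero. For known $\mu$, the argument applies to any weight $w(x,y)$.

Finally, let $h$ be known and let $y_0$ be the only zero of $w$. Put $\zeta=(\varphi-y_0)/\mu$, and $\bar\zeta=(\hat S_I-y_0\hat R_I)/H(I)$ on $I$. Then $\|\bar\zeta-\zeta\|_1\le C\delta_n$, where now

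$$\delta_n=t_n+\sup\{|y-y_0|:w(y)\le t_n\}\longrightarrow0.$$

With $j$ chosen as before, $(P_j\bar\zeta)^{(m)}\to\varphi^{(m)}/\mu$ uniformly. By (4.15), $\hat R\to1/\mu$. So $T_n=(P_j\bar\zeta)^{(m)}/\hat R$ satisfies (a).

*Proof that (b) implies (c).* Suppose that $T_n$ satisfies (b) and that (c) fails. Then $\mu$ is unknown and (W) holds. Take $y_0,y_1,v,\eta,w_0$ and $\nu_u$ as in the proof of Theorem 3.2.

This time let $q_0$ and $q_1$ be uniform on $[y_0,y_0+\varepsilon]$ and $[y_1-\varepsilon,y_1]$, with means $v-\lambda_0$ and $v+\lambda_1$. For small $\varepsilon$ we have $\lambda_0,\lambda_1\ge2\eta$. Given a function $u:[0,1]\to[0,\eta]$, define two nonnegative functions of $(x,y)$.

If $h$ is unknown, put

$$B_u=\nu_u+\Big(1-\frac u{v-y_0}\Big)\nu_0,\qquad B_{u,\varepsilon}=\nu_u+\Big(1-\frac u{\lambda_0}\Big)\nu_0+\frac u{\lambda_0}q_0.$$

If $h$ is known, put

$$B_u=\nu_u,\qquad B_{u,\varepsilon}=\nu_u+\frac{(\lambda_1+u)q_0+(\lambda_0-u)q_1}{\lambda_0+\lambda_1}.$$

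Call $\mathsf g$ *flat* if $\int\mathsf g(x,y)\,dy$ is constant and $\int(y-v)\mathsf g(x,y)\,dy=0$ for all $x$. A flat population has $h\equiv1$ and $\varphi\equiv v$. In both cases $B_{u,\varepsilon}$ is flat with total mass $2$. By the continuity of $w$ at its zeros,

$$\|w(B_{u,\varepsilon}-B_u)\|_1\longrightarrow0\qquad\text{as }\varepsilon\to0.$$

Start from $\mathsf g_0=\nu_0$, $a_1=1$ and $n_0=0$. Given a flat $\mathsf g_{i-1}$ and $a_i\in(0,1]$, proceed in three steps.

1. Let $u(x)=\eta\sin^2(Lx)$ and $\mathsf g_i'=\mathsf g_{i-1}+a_iB_u$. Its design density is smooth and positive, and equals $1$ if $h$ is known. Its regression function is $\Psi(Lx)$, where $\Psi$ is smooth, periodic, nonconstant and independent of $L$. Since $m\ge1$, we can choose $L$ so that $\|\varphi_{\mathsf g_i'}^{(m)}\|_1\ge i+1$.
2. By (b), choose $n_i>n_{i-1}$ such that $\mathbb P_{\mathsf g_i'}(\|T_{n_i}\|_1>i)\ge1-1/i$.
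3. Choose $\varepsilon$ such that $\|w(B_{u,\varepsilon}-B_u)\|_1\le1/(in_i)$. Set $\mathsf g_i=\mathsf g_{i-1}+a_iB_{u,\varepsilon}$ and $a_{i+1}=\min\{a_i/2,\ 1/(in_i)\}$.

The functions $\mathsf g_i$ increase to an integrable flat limit $\mathsf g$, and

$$\|w(\mathsf g-\mathsf g_i')\|_1\le\frac1{in_i}+4a_{i+1}\le\frac5{in_i}.$$

The estimator receives the same side information under $\mathsf g$ and $\mathsf g_i'$. By (4.12),

$$\mathbb P_{\mathsf g}\big(\|T_{n_i}\|_1>i\big)\ge1-\frac1i-\frac5{iw_0}\longrightarrow1.$$

But $\mathsf g$ has $h\equiv1$ and $\varphi\equiv v$, so $\varphi^{(m)}=0$. This contradicts (b). □
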